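# A sharp threshold for learning quantum states with graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-network tomography describes the magnitudes and phases of an $n$-qubit state by two restricted Boltzmann machines (RBMs). We determine when such states can be learned efficiently, in terms of the width $\beta$, the largest $\ell_1$ norm of the parameters at a node. For every $\beta<1$, single-qubit measurements learn the whole state to trace distance $\epsilon$ in time $\mathrm{poly}(n/\epsilon)$. The machines may be dense, with unknown connections, arbitrary signs and any number of hidden nodes. For every $\beta>1$, no polynomial-time learner exists, even for positive amplitudes and entangled measurements, provided that juntas are hard to learn and local pseudorandom generators exist. For dephased copies, the same threshold follows from the hardness of sparse noisy parity alone. Under that assumption, computational-basis measurements fail at every $\beta>0$, so coherence gives a superpolynomial advantage below the threshold.

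**Introduction.** RBMs are a standard ansatz for many-body wavefunctions [1] and for tomography [2]. They have few parameters, so few copies determine the state. Whether the state can be found in reasonable time is much less clear.

Zhao, Guo, Luo and Rebentrost [3] obtained a guarantee by extending classical structure-learning algorithms [4, 5]. They learn the magnitudes of states near an RBM with bounded width, bounded two-hop degree, a minimum nonzero weight and locally consistent signs. They leave the phases open. With only a width bound, Goel, Klivans and Koehler [6] learn the conditional law of one spin to accuracy $\xi$ in time $n^{O(\log(1/\xi))}$. This is quasi-polynomial at the accuracy tomography needs. The obstacle for classical samples is that an RBM can hide a sparse parity with noise [4, 6].

Stronger access can remove that obstacle. Quantum examples do so under known product distributions [7], and they help with certain shallow networks under other structured distributions [8]. Trajectories of Glauber dynamics do so for Markov random fields [9]. For a state with an unknown correlated distribution, Huang, Preskill and Soleimanifar [10] use single-qubit measurements to certify a given hypothesis, but this does not find the hypothesis. Is a bound on the weights, with no further structure, enough to learn an RBM state?

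In this work we show that the answer changes at $\beta=1$. The closest threshold we know is due to Risteski and Vuong [11]. It concerns generating samples from Ising models whose parameters are easy to learn. Our lower bound concerns evaluating unnormalized amplitudes, which is trivial once the parameters are known.

**Main definitions.** An RBM with real interactions $J$ and fields $b^{\rm v},b^{\rm h}$ has visible marginal
$$p(x)\propto e^{b^{\rm v}\cdot x}\prod_j\cosh\Big(b^{\rm h}_j+\sum_iJ_{ij}x_i\Big),\qquad x\in\{\pm1\}^n .$$
It has *width* at most $\beta$ if $\sum_j|J_{ij}|+|b_i^{\rm v}|\le\beta$ for all $i$ and $\sum_i|J_{ij}|+|b_j^{\rm h}|\le\beta$ for all $j$. This is the parameter $\beta$ of Ref. [3].

**Definition 1 (RBM states).** The class $\mathcal C(n,\beta)$ consists of the states with amplitudes
$$\psi(x)=e^{f(x)},\qquad f=\tfrac12\log p+\tfrac{\mathrm i}{2}\log p',$$
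where $p,p'$ are marginals of RBMs of width at most $\beta$. This is the ansatz of Ref. [2]. The subclass $\mathcal C_+(n,\beta)$ consists of the states $\sqrt p$ with at most $2n$ hidden nodes.

**Definition 2 (Learner).** A learner receives copies of $|\psi\rangle$ and outputs a classical circuit computing a function $\hat\psi:\{\pm1\}^n\to\mathbb C$. With probability at least $2/3$, the normalization of $\hat\psi$ must be within trace distance $\epsilon$ of $|\psi\rangle$. The learner is *efficient* if it runs in time $\mathrm{poly}(n/\epsilon)$.

A copy is *$\varrho$-dephased* if the environment measures each qubit in the computational basis, independently with a known probability $\varrho$. Exact copies have $\varrho=0$.

Write $\partial_iu(x)=\frac12[u(x^{i\to1})-u(x^{i\to-1})]$ and $\partial_W=\prod_{i\in W}\partial_i$. Let $\|\cdot\|_q$ be the $L^q(p)$ norm. Then $\|\partial_Wf\|_2$ measures the joint interaction of the qubits in $W$. The *local fields* $g_i=2\partial_if$ are the logarithms of single-flip amplitude ratios.

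**Results.** All proofs are in the Supplementary Material.

*Structure learning*— In a dense RBM every two-hop neighborhood can be the whole system. We look instead for the sets of qubits that interact noticeably.

**Theorem 1 (Structure learning).** Fix $\beta<1$ and $\varrho\in[0,1)$. Given $t\ge1$ and $\varrho$-dephased copies of $|\psi\rangle\in\mathcal C(n,\beta)$, an algorithm running in time $\mathrm{poly}(n,e^t)$ outputs, with probability at least $0.9$:

- a list containing every nonempty $W$ with $|W|\le t$ and $\|\partial_Wf\|_2\ge e^{-t}$;
- polynomials $\hat g_i$ with $\|\hat g_i-g_i\|_2\le e^{-t}$ for all $i$.

It uses only single-qubit Pauli measurements and classical computation.

Exhaustive search would cost $n^t$. To test a set $W$, we measure the other qubits and divide the remaining wavefunction by its current estimate. The quotient is close to $1$, so it and its logarithm are nearly constant-degree polynomials in each other. The Fourier weights of the quotient are measurable, and they confine the interacting sets to a list of polynomial size. We grow the list one element at a time, as in learning from random walks or local queries [12].

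This test needs an estimate that is accurate in a high moment $q$, whereas regression controls only the second moment. Our main analytic tool upgrades one to the other, losing only a factor $O(\log q)$ in the exponent of the accuracy. Since $\log q=o(q)$, search and regression can be alternated indefinitely.

*Quantum state learning*— The local fields determine both magnitudes and phases.

**Theorem 2 (Learning below the threshold).** For fixed $\beta<1$ and $\varrho\in[0,1)$, the class $\mathcal C(n,\beta)$ has an efficient learner that makes single-qubit Pauli measurements on $\varrho$-dephased copies. It also outputs a quantum circuit preparing its hypothesis.

*Hardness*— We use three established conjectures, each stated for quantum circuits with classical inputs.

- **(J) Juntas** [13]. There is no constant $c$ such that, for every $k$, Boolean functions of $k$ unknown bits out of $d$ can be PAC learned under all distributions by circuits of size $O_k(d^c)$.
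- **(G) Local generators** [14]. There are maps $G:\{\pm1\}^d\to\{\pm1\}^{d^2}$, with each output depending on $O(1)$ inputs, whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.
- **(P) Sparse noisy parity** [4, 6]. There is no constant $c$ such that, for every $k$, circuits of size $O_k(N^c)$ recover each $k$-set $S$ with probability $1/2$ from samples of $\pi_S(s)=2^{-N}(1+\frac12\prod_{a\in S}s_a)$.

**Theorem 3 (Hardness above the threshold).** Assume (J) and (G). For every $\beta>1$, no quantum polynomial-time algorithm learns $\mathcal C_+(n,\beta)$ from exact copies, even with $\epsilon=1/10$.

The barrier is computational. Rounding the parameters gives a net of size $e^{\mathrm{poly}(n)}$, and classical shadows [15] estimate all fidelities with that net from polynomially many copies.

**Theorem 4 (The role of coherence).** Assume (P). Then $\mathcal C_+(n,\beta)$ has no efficient learner in either of the following settings:

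1. $\beta>1$, and the copies are $\varrho$-dephased for a fixed $\varrho>0$;
2. $\beta>0$, and the copies are measured in the computational basis.

Part 2 is essentially the parity obstruction of Refs. [4, 6], adapted to Definition 2.

For $\beta>1$ we encode each logical spin in the two phases of a mean-field block. Phase gadgets are familiar from hardness of counting [16], and circuits have been embedded in Markov random fields before [17]. The difficulty here is that fluctuations inside a block reveal its interactions to a quantum learner. We cancel this leak to any prescribed polynomial order, with a size overhead independent of that order.

**Conclusion.** Under the stated conjectures, width $1$ separates the RBM states that can always be learned efficiently from those that cannot. Above it, some additional structure, such as that assumed in Ref. [3], is necessary. Theorems 1 and 2 are unconditional, but their exponents are large and depend on $\beta$, and the hypothesis is not itself an RBM. Practical exponents, proper learning and the case $\beta=1$ remain open.

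# Supplementary Material

Section A collects preliminaries and Section B proves approximation bounds for the local fields. Sections C and D prove Theorems 1 and 2. Section E constructs the embedding above the threshold, and Section F proves Theorems 3 and 4.

## A. Preliminaries

### 1. Notation

In Sections A–D we fix $\beta<1$ and $\varrho<1$. The constants $C,c,C_1,\dots$ and those in $O(\cdot)$ depend only on $\beta$ and $\varrho$. In particular, **they do not depend on the moment order $q$**. The values of $C,c>0$ may change between occurrences. Exponents in $\mathrm{poly}(\cdot)$ may depend on $q$, which is eventually fixed.

Expectations are under $p$, and $\chi_U(x)=\prod_{l\in U}x_l$. Functions on the cube are identified with their multilinear extensions, and monomials with their index sets. Every empirical estimate below uses bounded variables, so polynomial overhead makes all of them succeed together with probability $0.9$. We condition on this event and suppress rounding errors.

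### 2. Properties of the distribution

Both $|\mathrm{Re}\,g_i|$ and $|\mathrm{Im}\,g_i|$ are at most $\beta$. Also $\mathbb E[x_i\mid x_{\ne i}]=\tanh\mathrm{Re}\,g_i$.

**Lemma 1.**

(a) Every assignment to $W$ has conditional probability at least $9^{-|W|}$ given the other spins. Hence $\mathbb E\max_{x_W}|u|^q\le9^{|W|}\mathbb E|u|^q$ and $\|\partial_Wu\|_2\le3^{|W|}\|u\|_2$.

(b) Every real function $u$ satisfies $\mathbb Ee^{u-\mathbb Eu}\le\exp(C\sum_l\|\partial_lu\|_\infty^2)$. The same holds under $p\otimes p$. Consequently, $\|u-\mathbb Eu\|_q^2\le Cq\sum_l\|\partial_lu\|_\infty^2$, also for complex $u$.

(c) Pin any set of spins and run random-site heat-bath dynamics on the rest, from any start. After $Cn(n+\log(1/\delta))$ steps, its law is pointwise within a factor $1\pm\delta$ of the conditional law.

*Proof.* Each value of a spin has conditional probability at least $1/(1+e^2)>1/9$, which gives (a).

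Flipping $x_k$ changes the conditional probability of $x_l$ by at most $\sum_j|J_{kj}J_{lj}|$. The matrix of these influences has row and column sums at most $\beta^2<1$. Under this Dobrushin condition, Ref. [18] gives
$$\Pr[u-\mathbb Eu\ge r]\le\exp\Big(-cr^2\Big/\sum_l\|\partial_lu\|_\infty^2\Big).$$
The measure $p\otimes p$ satisfies the same condition. This gives (b).

Path coupling [19] contracts Hamming distance by $1-(1-\beta^2)/n$ per step under any pinning. Together with the lower bound $9^{-n}$ from (a), this gives (c). ∎

## B. Bounds for the local fields

Fix $i$ and put $g=g_i$. Let $j$ range over the hidden nodes of both machines. Let $c_j$ be the weight joining $j$ to $i$, multiplied by $\mathrm i$ for the phase machine. Let $w_j$ be the weight vector of $j$ with entry $i$ set to zero.

Integrating the identity $\tanh z=\int_0^\infty\sin(kz)/\sinh(\pi k/2)\,dk$ over an interval gives
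$$g=\text{const}+\sum_jc_jF_j,\qquad F_j(x)=\int_0^\infty\sin\big(k(b_j^{\rm h}+w_j\cdot x)\big)\frac{\operatorname{sinc}(k|c_j|)}{\sinh(\pi k/2)}\,dk, \tag{1}$$
where $\operatorname{sinc}z=\sin z/z$. We have $\sum_j|c_j|\le2$. The matrix $(|w_{jl}|)$ has row sums at most $1$ and column sums at most $2$, so its operator norm is at most $\sqrt2$.

For $|V|=r\ge1$, put $a_j(V)=r!\prod_{l\in V}|w_{jl}|$. Since $|\partial_Ve^{\mathrm ikw\cdot x}|=\prod_{l\in V}|\sin kw_l|$ and $\int_0^\infty k^r/\sinh(\pi k/2)\,dk\le r!$,
$$\|\partial_VF_j\|_\infty\le a_j(V),\qquad\sum_{|V|=r}a_j(V)\le1,\qquad\sum_{|V|=r,\;V\ni l}a_j(V)\le r|w_{jl}|. \tag{2}$$
In particular, for every $r\ge0$,
$$\sum_{|V|=r}\|\partial_Vg\|_\infty\le2. \tag{3}$$

We expand around a random sample $x'\sim p$. Define
$$T_Vu(x)=\mathbb E_{x'}\Big[\partial_Vu(x')\prod_{l\in V}(x_l-x'_l)\Big].$$
This function depends only on $x_V$, and
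$$\|T_Vu\|_\infty\le2^{|V|}\|\partial_Vu\|_2\le6^{|V|}\|u\|_2. \tag{4}$$

### 1. Truncating the degree

The next lemma uses Barvinok's interpolation method [20].

**Lemma 2.** For every $D$ there are efficiently computable $\lambda_0,\dots,\lambda_D\in[0,1]$, depending only on $D$, such that
$$\Big\|g-\sum_{|V|\le D}\lambda_{|V|}T_Vg\Big\|_\infty\le Ce^{-cD}.$$

*Proof.* Fix $x,x'$ and let
$$H(z)=g(x'+z(x-x'))=\sum_Vz^{|V|}\partial_Vg(x')\prod_{l\in V}(x_l-x_l').$$
If $z$ is within $1/4$ of $[0,1]$, the argument of $g$ is coordinatewise within $1/2$ of $[-1,1]^n$. Taylor's formula and Eq. (3) then give $|H(z)|\le4$.

The map $\varphi(w)=-\frac18\log(1-(1-e^{-9})w)$ sends the closed unit disc into this region. It has nonnegative Taylor coefficients, $\varphi(0)=0$, and $\varphi(w_0)=1$ for some $w_0\in(0,1)$. By Cauchy's estimate, the degree-$D$ Taylor polynomial of $H\circ\varphi$, evaluated at $w_0$, is within $Cw_0^D$ of $H(1)=g(x)$.

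Let $\lambda_r$ be the degree-$D$ Taylor polynomial of $\varphi^r$ evaluated at $w_0$, and average over $x'$. ∎

### 2. Discarding small terms

We need a substitute for hypercontractivity that uses only concentration.

**Lemma 3.** Let $(x,x')\sim p\otimes p$. Let $\xi_l$ be a complex function of $(x_l,x_l')$ with $|\xi_l|\le1$ and $|\mathbb E\xi_l|\le u_l\le1$. Write $\Lambda=\sum_lu_l$, $u_V=\prod_{l\in V}u_l$ and $\xi_V=\prod_{l\in V}\xi_l$. If $|b_V|\le u_V^{3/4}$, then for even $q\ge2$,
$$\Big\|\sum_{|V|=r}b_V\xi_V\Big\|_q\le(Cq)^re^{\Lambda}.$$

*Proof.* Call the sum $S$. For a tuple $\mathbf V=(V_1,\dots,V_q)$ of $r$-sets, put
$$u_{\mathbf V}=\prod_au_{V_a},\qquad M_{\mathbf V}=\mathbb E\prod_{a\le q/2}\xi_{V_a}\prod_{a>q/2}\overline{\xi_{V_a}}.$$
By Cauchy–Schwarz,
$$\mathbb E|S|^q\le\sum_{\mathbf V}u_{\mathbf V}^{3/4}|M_{\mathbf V}|\le\Big(\sum_{\mathbf V}u_{\mathbf V}\Big)^{1/2}\Big(\sum_{\mathbf V}u_{\mathbf V}^{1/2}|M_{\mathbf V}|^2\Big)^{1/2}.$$
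The first sum on the right is at most $e^{q\Lambda}$. The second equals $\mathbb E|Y|^q$, where $Y=\sum_{|V|=r}u_V^{1/2}\xi_V\overline{\eta_V}$ and $\eta$ is an independent copy of $\xi$. Thus $\|S\|_q^2\le e^\Lambda\|Y\|_q$.

Now $Y$ is the coefficient of $y^r$ in $\Pi(y)=\prod_l(1+y\sqrt{u_l}\,\xi_l\overline{\eta_l})$. Take $|y|=\delta/q$. The inequality $|1+z|\le e^{\mathrm{Re}\,z+|z|^2/2}$ gives
$$|\Pi(y)|^q\le\exp\Big(q\,\mathrm{Re}\sum_ly\sqrt{u_l}\,\xi_l\overline{\eta_l}+\delta^2\Lambda\Big).$$
Given $\eta$, the first term of the exponent has mean at most $\delta\Lambda$. Its discrete derivatives in $x_l$ and $x_l'$ are at most $\delta\sqrt{u_l}$. For a small constant $\delta$, Lemma 1(b) therefore gives $\mathbb E|\Pi(y)|^q\le e^\Lambda$. Cauchy's formula yields $\|Y\|_q\le(q/\delta)^re^\Lambda$. ∎

**Lemma 4.** Let $D\ge1$ and $0<\tau\le1$. Let $\mathcal T$ be any family of nonempty sets of size at most $D$ with $\|T_Vg\|_\infty\le\tau$. For even $q\ge2$, the function $R=\sum_{V\in\mathcal T}\lambda_{|V|}T_Vg$ satisfies
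$$\|R-\mathbb ER\|_q\le(Cq)^D\tau^{1/16}.$$

*Proof.* Put $\theta=\sqrt\tau$. We split $R$ into three parts.

*Sets on which hidden nodes cancel.* By Eq. (2), at most $2D/\theta$ sets satisfy $\sum_j|c_j|a_j(V)\ge\theta$. Those in $\mathcal T$ contribute at most $2D\theta$ in sup norm. Remove them from $\mathcal T$. What remains is $\sum_jc_jR_j$, where $R_j=\sum_{V\in\mathcal T}\lambda_{|V|}T_VF_j$.

*Nodes with $|c_j|<\sqrt\theta$.* Eqs. (2) and (4) give $\|\partial_lR_j\|_\infty\le C^D|w_{jl}|$. These nodes have $\sum|c_j|^2\le2\sqrt\theta$. The operator norm bound and Lemma 1(b) show that their centered contribution has $L^q$ norm at most $\sqrt q\,C^D\theta^{1/4}$.

*Nodes with $|c_j|\ge\sqrt\theta$.* Here $a_j(V)\le\sqrt\theta$ for every $V\in\mathcal T$. Fix such a node, a size $r$ and a frequency $k$ in Eq. (1). Put
$$\zeta_l=e^{\mathrm ikw_{jl}(x_l-x_l')}-1,\qquad u_l=\min(1,k|w_{jl}|).$$
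Then
$$\partial_Ve^{\mathrm ikw_j\cdot x'}\prod_{l\in V}(x_l-x_l')=e^{\mathrm ikw_j\cdot x'}\prod_{l\in V}\zeta_l.$$
We have $|\zeta_l|\le2u_l$. The symmetry $x\leftrightarrow x'$ gives $|\mathbb E\zeta_l|\le2u_l^2$. So Lemma 3 applies to $\xi_l=\zeta_l/(2u_l)$, taken to be $0$ when $u_l=0$, with $\Lambda\le k$.

For $V\in\mathcal T$ of size $r$, we have $u_V\le k^r\sqrt\theta/r!\le ke^k\sqrt\theta$. Writing $u_V=u_V^{1/4}u_V^{3/4}$ gives
$$\Big\|\sum_{V\in\mathcal T,\,|V|=r}\prod_{l\in V}\zeta_l\Big\|_q\le(Cq)^r\,\theta^{1/8}k^{1/4}e^{5k/4}.$$
Since $5/4<\pi/2$, this is integrable against $1/\sinh(\pi k/2)$. Jensen's inequality in $x'$ and summation over $r$ give $\|R_j\|_q\le(Cq)^D\theta^{1/8}$. Finally, use $\sum_j|c_j|\le2$. ∎

## C. Structure learning

Let $q\ge2$ be even and put $a=C_1\log q\ge1$, with $C_1$ supplied by Lemma 5. We use two notions.

- A family of sets is *$t$-complete* if it contains every nonempty $W$ with $|W|\le t$ and $\|\partial_Wf\|_2\ge e^{-t}$.
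- An *$s$-accurate estimate* is a list of polynomials $\hat g_i(x_{\ne i})$ with $\|\hat g_i-g_i\|_q\le e^{-s}$. Each has degree at most $as$ and at most $e^{as}$ monomials.

### 1. From a complete family to an accurate estimate

**Lemma 5.** If $C_1$ is large enough, then for $s\ge1$ an $(as/2)$-complete family $\mathcal F$ yields an $s$-accurate estimate in time $\mathrm{poly}(n,|\mathcal F|,e^s)$.

*Proof.* Discard the members of $\mathcal F$ larger than $as/2$. Fix $g=g_i$ and put $\xi=q^{-C_0s}$, where $C_0$ is chosen below and $C_1$ is large compared with $C_0$.

*Existence of an approximation.* Apply Lemma 2, and Lemma 4 for the second moment, with $D=O(\log(1/\xi))$ and $\tau=\xi^{O(1)}$. They show that $\|g-h^*\|_2\le\xi$ for
$$h^*=\text{const}+\sum_{1\le|V|\le D,\ \|T_Vg\|_\infty>\tau}\lambda_{|V|}T_Vg.$$
Each $V$ in this sum omits $i$. By Eq. (4), it has $\|\partial_{V\cup\{i\}}f\|_2\ge2^{-D-1}\tau$, so $V\cup\{i\}\in\mathcal F$. Thus $h^*$ lies in the known span of $1$ and the $\chi_U$ with $U\subseteq W\setminus\{i\}$, $W\in\mathcal F$. By Eqs. (3) and (4), its coefficient vector has norm at most $C^D$.

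*Regression.* Let $\sigma$ be $\tanh$ or $\sin$ on $[-1,1]$, continued with slope $1$. Then $0.4\le\sigma'\le1$. Suppose a bounded label $y$ has conditional mean $\sigma(u(x))$. The convex loss $\int_0^{h(x)}\sigma-yh(x)$ has expected excess over $h=u$ between $0.2\|h-u\|_2^2$ and $0.5\|h-u\|_2^2$. Projected stochastic gradient descent minimizes it over our coefficient ball to within $\xi^2$ in polynomial time.

Measure all qubits except $i$ in the computational basis. The remaining qubit has
$$\langle Z\rangle=\tanh\mathrm{Re}\,g,\qquad\langle Y\rangle=-(1-\varrho)\frac{\sin\mathrm{Im}\,g}{\cosh\mathrm{Re}\,g}.$$
Regression on $Z$ outcomes estimates $\mathrm{Re}\,g$ to $L^2$ error $C\xi$. Clip this estimate to $[-1,1]$, call it $h_0$, and multiply fresh $Y$ outcomes by $-\cosh(h_0)/(1-\varrho)$. For the sine link, these labels have mean $\sigma(u)$ with $\|u-\mathrm{Im}\,g\|_2\le C\xi$. The two regressions together give a complex polynomial $h$ with $\|h-g\|_2\le C\xi$.

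*Upgrading the moment.* Choose $D'=O(s)$ so that Lemma 2 has error at most $e^{-s}/8$, and use its multipliers $\lambda_r$.

For each nonempty $V$ of size at most $D'$ that lies in a monomial of $h$, use computational-basis samples to estimate $T_Vh$ to sup error $\xi$. Call the result $h_V$. For the other $V$, set $h_V=T_Vh=0$. By Eq. (4), for large $C_0$,
$$\|h_V-T_Vg\|_\infty\le C^{D'}\xi\le\sqrt\xi/2.$$
Keep $V$ if $\|h_V\|_\infty\ge\sqrt\xi$. By Eqs. (3) and (4), at most $C^{D'}/\sqrt\xi$ sets are kept. Every other set has $\|T_Vg\|_\infty\le2\sqrt\xi$.

Let $\hat g$ be $\sum_{V\text{ kept}}\lambda_{|V|}h_V$ plus a constant, chosen from samples so that $|\mathbb E\hat g-\mathbb Eh|\le\xi$. Bound the centered part and the mean of $g-\hat g$ separately, using Lemma 4 for the discarded sets:
$$\|g-\hat g\|_q\le\tfrac14e^{-s}+C^{D'}\sqrt\xi+(Cq)^{D'}(2\sqrt\xi)^{1/16}+C\xi.$$
Since $D'=O(s)$, this is at most $e^{-s}$ for a constant $C_0$ independent of $q$. The bounds on the degree and the number of monomials hold for large $C_1$. ∎

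### 2. From an accurate estimate to a larger complete family

**Lemma 6.** There is a constant $C_3$ with the following property. If $q\ge C_3a$ and $s\ge s_0(q)$, then an $s$-accurate estimate yields an $as$-complete family in time $\mathrm{poly}(n,e^s)$.

*Proof.* Put $t=as$, $\tau=e^{-C_2t}$ and $K=\lceil C_2a\rceil$. We choose $C_2$ large, and then $C_3$ large compared with $C_2$.

*The measurement.* Fix a nonempty $W$ with $|W|\le t$. For $i\in W$, let $x^{(i)}$ be $x$ with the coordinates $l\in W$, $l<i$, set to $1$. Telescoping gives
$$f(x)-f(x^{W\to1})=\sum_{i\in W}\frac{x_i-1}{2}\,g_i(x^{(i)}). \tag{5}$$
Let $\hat f_W$ be the right side with $g_i$ replaced by $\hat g_i$, clipped to modulus at most $2$. Put
$$r(x)=f(x)-f(x^{W\to1})-\hat f_W(x),\qquad\Delta=e^r.$$
Then $|\Delta|\le C^t$ everywhere.

A *fiber* is the subcube obtained by fixing the spins $z$ outside $W$. On each fiber, expand $\Delta=\sum_{B\subseteq W}\Delta_B(z)\chi_B$. Define
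$$\omega(B)=\sum_z|\psi(1_W,z)|^2|\Delta_B(z)|^2.$$
By Lemma 1(a),
$$9^{-t}\,\mathbb E|\Delta_B|^2\le\omega(B)\le\mathbb E|\Delta_B|^2. \tag{6}$$
Moreover, $\omega(B)$ is the expectation in $|\psi\rangle$ of the known observable
$$\sum_z|z\rangle\langle z|\otimes|v_z\rangle\langle v_z|,\qquad\langle v_z|=2^{-|W|}\sum_{x_W}\chi_B(x_W)e^{-\hat f_W(x_W,z)}\langle x_W|.$$

Measure outside $W$ in the computational basis and inside $W$ in random Pauli bases. Expand $|v_z\rangle\langle v_z|$ in Pauli operators, and divide each $X$ or $Y$ outcome by $1-\varrho$. This gives an unbiased estimator of $\omega(B)$ bounded by $C^t$. Estimate every $\omega(B)$ to within $\tau/4$, and *mark* $B$ if the estimate is at least $\tau$.

The set $W$ *passes* if either of the following holds:

- $W\subseteq U\cup\{i\}$ for some $i$, where $U$ is empty or a monomial of $\hat g_i$;
- $W$ is a union of at most $K$ marked sets.

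Starting from the singletons, test all one-element extensions of passing sets, up to size $t$. Output the sets that pass.

*Good fibers.* Call a fiber good if $|g_i-\hat g_i|\le e^{-s/2}$ throughout it for all $i\in W$. Lemma 1(a) and Markov's inequality give
$$\Pr[\text{bad fiber}]\le C^te^{-qs/2}. \tag{7}$$
On a good fiber no clipping occurs and $|r|\le te^{-s/2}$. For $s\ge s_0(q)$, both $|r|$ and $|\Delta-1|$ are therefore at most $e^{-s/3}\le1/4$.

*Interacting sets are found.* Suppose $W$ does not pass, and let $i=\min W$. Only the term $i$ of $\hat f_W$ depends on $x_i$. On good fibers this gives $\partial_W\hat f_W=\frac12\partial_{W\setminus\{i\}}\hat g_i=0$, and hence $\partial_Wf=\partial_Wr$.

Write $\Delta-1=\Delta'+\Delta''$, where $\Delta''$ collects the nonempty unmarked sets. Let $\eta(z)$ be the maximum of $|\Delta''|$ on the fiber. By Eq. (6), $\mathbb E\eta^2\le C^t\tau$.

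Let $Q$ be the degree-$K$ Taylor polynomial of $\log(1+\cdot)$. No $K$ marked sets cover $W$, so $\partial_WQ(\Delta')=0$. Also, $Q$ is $2$-Lipschitz on the disc of radius $1/2$. On a good fiber with $\eta\le1/4$ we thus have $|r-Q(\Delta')|\le2\eta+e^{-Ks/3}$.

Since $|\partial_Wf|\le1$ always, every good fiber satisfies $|\partial_Wf|\le4\eta+e^{-Ks/3}$. Together with Eq. (7),
$$\|\partial_Wf\|_2^2\le C^t(\tau+e^{-qs/2})+2e^{-2Ks/3}<(3e)^{-2t}.$$

Now let $|W|\le t$ and $\|\partial_Wf\|_2\ge e^{-t}$. By Lemma 1(a), every nonempty $W'\subseteq W$ has $\|\partial_{W'}f\|_2\ge(3e)^{-t}$. All these subsets pass when tested, so the search reaches $W$.

*Few sets pass.* Let $\mathcal G$ consist of all subsets of the sets $U\cup\{i\}$, where $U$ is empty, or is a monomial of $\hat g_i$, or satisfies $|U|\le t$ and $\|\partial_Ug_i\|_\infty\ge\tau^2$. This family does not depend on $W$. By Eq. (3), $|\mathcal G|\le ne^{O(t)}$.

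Consider a good fiber and $B\notin\mathcal G$. By Eq. (5), the Fourier coefficient of $r$ at $B$ has modulus at most
$$\sum_{i\in W}\|\partial_{B\setminus\{i\}}(g_i-\hat g_i)\|_\infty\le t\tau^2.$$
So $r$ is within $t2^t\tau^2\le\tau$ of a polynomial $r'$ with monomials in $\mathcal G$. Consequently, $\Delta$ is within $3\tau$ of $\sum_{m\le3K}(r')^m/m!$.

If $B$ is not a union of at most $3K$ members of $\mathcal G$, this last polynomial has no coefficient at $B$. Eqs. (6) and (7) then give
$$\omega(B)\le9\tau^2+C^te^{-qs/2}<\tau/2,$$
so $B$ is not marked.

Every passing set is therefore a union of at most $3K^2$ members of $\mathcal G$. Since $K$ is independent of $n$ and $s$, the search makes $\mathrm{poly}(n,e^s)$ tests. ∎

**Proof of Theorem 1.** Fix an even $q$ with $q\ge C_3C_1\log q$. The family of all sets of size at most $as_0/2$ has polynomial size and is $(as_0/2)$-complete. Lemma 5 turns it into an $s_0$-accurate estimate.

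An $as$-complete family is also $a(s+1)/2$-complete. Lemmas 6 and 5 therefore turn an $s$-accurate estimate into an $(s+1)$-accurate one. Each stage costs $\mathrm{poly}(n,e^s)$ with the same exponent. Stop once $s\ge t$, and apply Lemma 6 a final time. ∎

## D. Quantum state learning

The estimates $\hat g_i$ need not come from a common potential, and they may be wrong on atypical configurations. We integrate them along random paths that stay typical.

**Proof of Theorem 2.** Put $\zeta=\epsilon^2/C$. Use Theorem 1 to obtain $\|\hat g_i-g_i\|_2\le\xi$, where $\xi$ is a sufficiently high constant power of $\zeta/n$. Store one sample $y^0\sim p$ and a string of random bits.

On input $x$, start from $y=y^0$ and do the following for $l=1,\dots,n$.

1. Run heat-bath dynamics on coordinates $l,\dots,n$, using $\mathrm{Re}\,\hat g_i$ and the stored bits. Run $\mathrm{poly}(n/\zeta)$ consecutive blocks, each of the length in Lemma 1(c) with $\delta=\zeta/n$.
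2. Let $\hat p_l$ be the empirical law of $y_l$ at the ends of the blocks.
3. Set $y_l=x_l$.

The path ends at $x$. Let $\hat\theta(x)$ be the sum of $\pm\mathrm{Im}\,\hat g_i(y)$ over all its flips, with the sign of the new spin. Define
$$\hat\psi(x)=e^{\mathrm i\hat\theta(x)}\prod_l\sqrt{\hat p_l(x_l)}.$$
For fixed stored data, $\hat p_l$ depends only on $x_{<l}$. Hence $\hat\psi$ is normalized and is prepared by controlled rotations followed by a diagonal phase [21].

For the analysis, draw $x\sim p$ and first run the procedure with the exact $g_i$. We claim that every visited configuration has law at most $Cp$. Heat-bath updates preserve such a bound. At the end of step 1 the law is at most $2p$, by Lemma 1(c) and because $x_{<l}$ has the correct marginal. Step 3 increases the bound by a constant factor, by Lemma 1(a). This proves the claim.

Couple the exact and approximate runs through their random bits. By the claim, their paths differ with probability at most $\mathrm{poly}(n/\zeta)\xi$. The expected phase error along the exact path obeys the same bound.

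In the exact run, the phase increments sum to $\mathrm{Im}f(x)-\mathrm{Im}f(y^0)$. Azuma's inequality shows that, with probability $1-\zeta$, every $\hat p_l$ is within $O(\zeta/n)$ of $p(\cdot\mid x_{<l})$. These conditional probabilities are at least $1/9$. Thus, except with probability $O(\zeta)$,
$$\hat\psi(x)=e^{-\mathrm i\,\mathrm{Im}f(y^0)}\,\psi(x)\,(1+O(\zeta)).$$
By Markov's inequality, with probability $0.9$ over the stored data, this holds outside a set of $p$-measure $O(\zeta)$. Both vectors are normalized, so $\hat\psi$ also has mass $O(\zeta)$ on that set. Their distance up to a global phase is therefore $O(\sqrt\zeta)\le\epsilon$. ∎

## E. Embedding Markov random fields above the threshold

From now on, constants may depend on all fixed parameters. Write $\ell=\log\cosh$.

### 1. Synthesizing polynomials

Hidden nodes can simulate polynomial potentials on the cube [4]. We need a version for real variables that uses only small weights.

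Let $\mathcal P$ be the space of real polynomials in $y\in\mathbb R^k$ whose monomials have degree between $2$ and $R$, with any fixed norm. For $|b|<1$ and $\|v\|_1<1$, define the *jet*
$$j_{b,v}(y)=\sum_{r=2}^R\frac{\ell^{(r)}(b)}{r!}(v\cdot y)^r.$$

**Lemma 7.** There is $\eta>0$ such that, for all large $M$, every $Y\in\mathcal P$ with $\big\|Y/M-|y|^2\big\|\le\eta$ is a sum of $O(M)$ jets.

*Proof.* First, $\ell^{(r)}$ takes both signs on $(-1,1)$ for every $r\ge3$.

- For odd $r$, it is a nonzero odd analytic function.
- For $r=4$, it equals $(6\tanh^2b-2)\operatorname{sech}^2b$.
- For even $r\ge6$, the product formula for $\cosh$ makes it a nonzero multiple of $\sum_{m=1,3,\dots}\mathrm{Re}(m+2\mathrm ib/\pi)^{-r}$. This sum is positive at $b=0$. At $b=\frac\pi2\tan\frac\pi r<1$, its first term is $-\cos^r(\pi/r)<-0.4$ and the others total less than $0.01$.

Suppose a linear functional $\Lambda$ is nonnegative on all jets and $\Lambda(|y|^2)\le0$. We claim that $\Lambda=0$. Scaling $v$ toward zero shows that the quadratic form $v\mapsto\Lambda((v\cdot y)^2)$ is positive semidefinite. Its trace is nonpositive, so it vanishes.

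If $\Lambda$ vanishes in degrees below $r\ge3$, the same scaling gives $\ell^{(r)}(b)\Lambda((v\cdot y)^r)\ge0$ for all $b,v$. The sign change forces $\Lambda((v\cdot y)^r)=0$. Powers of linear forms span each degree, so the claim follows by induction.

By the separating hyperplane theorem, $|y|^2$ is interior to the convex cone of jets. Hence there are finitely many jets $j_1,j_2,\dots$ whose combinations with bounded nonnegative coefficients cover a neighborhood of $|y|^2$.

The claim also shows that the partial derivatives of $(b,v)\mapsto j_{b,v}$, over all parameter values, span $\mathcal P$. Indeed, a functional annihilating them is constant on jets. It is then zero on jets because $j_{b,0}=0$, and the claim applies to it or its negative. So the sum of $\dim\mathcal P$ jets is a submersion somewhere, and its image contains a ball. Adding such sums shows that boundedly many jets represent every point of some ball with center $Y_0$ and radius larger than $\sum_i\|j_i\|$.

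For small $\eta$ and large $M$, write $Y-Y_0=\sum_i\alpha_ij_i$ with $0\le\alpha_i=O(M)$. Take $\lfloor\alpha_i\rfloor$ copies of $j_i$. What remains of $Y$ lies in that ball. ∎

### 2. The block encoding

Fix $\beta>1$ and a rational $\beta_0\in(1,\beta)$. For $N$ logical spins, put $L=2N^{10}+1$ and $n=NL$. On a block $x\in\{\pm1\}^L$ with magnetization $m=L^{-1}\sum_ix_i$, define
$$\nu(x)\propto\cosh^L(\beta_0m)\,e^{N^4m^2}.$$
Let $\nu_\pm$ be $\nu$ conditioned on the sign of $m$, and define the isometry
$$\mathcal V|\pm1\rangle=\sum_x\sqrt{\nu_\pm(x)}\,|x\rangle.$$
These laws depend only on $m$, so their prefix marginals are efficiently computable. Thus $\mathcal V$ can be implemented to exponential accuracy in polynomial time [21], with the input erased by computing the majority.

The rate function of $m$ is $\Phi(m)=H(\frac{1+m}2)+\ell(\beta_0m)$, where $H$ is binary entropy in nats. Its derivative $\beta_0\tanh(\beta_0m)-\operatorname{artanh}m$ is strictly concave on $(0,1)$. It starts from zero with slope $\beta_0^2-1>0$ and tends to $-\infty$. Hence $\Phi$ has exactly two maxima $\pm m_*$, both nondegenerate. Standard bounds on binomial coefficients give
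$$\nu\big(\,||m|-m_*|>L^{-1/4}\big)\le\mathrm{poly}(L)\,e^{N^4-\Omega(\sqrt L)}=e^{-\Omega(N^5)}. \tag{8}$$

**Lemma 8 (Embedding).** Fix $k$ and $c$. Let $\mu(s)\propto\exp\sum_{e=1}^Nu_e(s)$ on $\{\pm1\}^N$, where $u_e$ depends only on a $k$-set $S_e$ and $|u_e|\le N$. For large $N$, some state in $\mathcal C_+(n,\beta)$ is within distance $n^{-c}$ of $\mathcal V^{\otimes N}\sum_s\sqrt{\mu(s)}|s\rangle$.

Neither $n$ nor $\mathcal V$ depends on $k$, $c$ or $\mu$.

*Proof.* Let $m_a$ be the magnetization of block $a$. Give each block $L$ hidden nodes with zero field and weight $\beta_0/L$ to each of its spins. They contribute the factor $\cosh^L(\beta_0m_a)$.

For a large integer $c'$, Hermite interpolation gives a polynomial $\phi$ with
$$\phi(m)=\pm1+O(|m\mp m_*|^{c'}).$$
Put $P_e(m)=u_e(\phi(m_a):a\in S_e)$. This polynomial has coefficients $O(N)$ and degree at most a constant $D\ge2$. Set $\delta=N^{-1/D}$ and $M=N^3/\delta^2\le N^4$, and take $R\ge D$ large.

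The coefficients of $P_e(y/\delta)$ are $O(N^2)=o(M)$. Lemma 7 therefore applies to $M|y|^2+P_e(y/\delta)$ with its affine part removed. For each jet $j_{b,v}$, add a hidden node with field $b$ and weight $\delta v_a/L$ to every spin of block $a$. Up to an affine function of $m$, these nodes add to $\log p$ the quantity
$$N^3\sum_{a\in S_e}m_a^2+P_e(m)+O(N^4\delta^{R+1}).$$
For each $a\notin S_e$, use the one-variable case of Lemma 7 in the same way to add $N^3m_a^2$. After summing over $e$, every block has the same quadratic term $N^4m_a^2$. Cancel all linear terms by visible fields.

There are $O(N^6)$ added nodes, so the machine has at most $2n$ hidden nodes. Its width is at most $\beta_0+O(N^6/L)$ on the visible side and $\max(\beta_0,1+\delta)$ on the hidden side. Both are below $\beta$ for large $N$. Its marginal is
$$p(x)\propto\nu^{\otimes N}(x)\exp\Big(\sum_eP_e(m)+O(N^6\delta^{R+1})\Big).$$

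The exponent is $O(N^2)$ everywhere. By Eq. (8), configurations with an atypical block have total probability $e^{-\Omega(N^5)}$. On the others, with $s_a=\operatorname{sgn}m_a$,
$$\sum_eP_e(m)=\sum_eu_e(s)+O(N^2L^{-c'/4}).$$
For large constants $c'$ and $R$, the law $p$ is thus within $\ell_1$ distance $n^{-2c}$ of $\sum_s\mu(s)\bigotimes_a\nu_{s_a}$. The components of this mixture have disjoint supports. The inequality $\|\sqrt p-\sqrt{\tilde p}\|_{\ell_2}^2\le\|p-\tilde p\|_{\ell_1}$ finishes the proof. ∎

## F. Hardness of quantum state learning

### 1. Exact copies

Local generators have been used for hardness of learning before [14]. Here we seed one with the labels of a junta and use the learner to compress its output.

**Proof of Theorem 3.** Suppose a learner achieves $\epsilon=1/10$ in time $n^{c_0}$, with $c_0$ an integer. Let $d$ be a power of two, which padding allows. Put $N=d^3$ and $r=34c_0$. Then $n^{c_0}\le d^r$ for large $d$.

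*A pseudorandom table.* Split the output of $G$ into blocks $G_1,\dots,G_d$ of length $d$. For a seed $\kappa$ and $t=(t_0,\dots,t_r)\in[d]^{r+1}$, let $F_\kappa(t)$ be bit $t_0$ of $G_{t_r}\circ\dots\circ G_{t_1}(\kappa)$. This is the tree construction of Ref. [22] at constant depth. A hybrid argument over its polynomially many nodes shows that, for uniform $\kappa$, the whole table $F_\kappa$ is pseudorandom.

By locality,
$$F_\kappa(t)=Q_t(\kappa_{i_1(t)},\dots,\kappa_{i_K(t)}),$$
where $K$ is constant, and the predicate $Q_t$ and the indices do not depend on $\kappa$.

Fix any points $z_1,\dots,z_d\in\{\pm1\}^d$. A constant number of table lookups computes, from $t$, the truth table of $Q_t$ and the points $z_{i_1(t)},\dots,z_{i_K(t)}$. This gives a fan-in-two circuit of size $\tilde O(d^2)$. Let $w(t)$ list the values on all its wires, including the input, padded with constant wires to length $N-1$.

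*A test for tables.* Given any $F:[d]^{r+1}\to\{\pm1\}$, prepare copies of
$$|\Psi_F\rangle=\mathcal V^{\otimes N}\,d^{-(r+1)/2}\sum_t|w(t),F(t)\rangle.$$
Run the learner for at most $n^{c_0}$ steps to obtain a circuit $\hat\psi$, and reject if none is produced.

For each $t$, independently sample blocks $x$ encoding $w(t)$ from the laws $\nu_\pm$, and a last block $y\sim\nu_+$. Guess $F(t)=1$ if $|\hat\psi(x,y)|>|\hat\psi(x,-y)|$, and guess $-1$ otherwise. Accept if at least $3/4$ of the guesses are right. This test has size $d^{O(r)}$.

*Random seeds are rejected.* Let $F$ be uniformly random, and fix the randomness used for guessing. Any fixed circuit leads to acceptance with probability at most $e^{-d^{r+1}/8}$. The learner has only $2^{O(d^r)}$ possible outputs, so the test accepts with probability $o(1)$. By (G), the same holds for $F_\kappa$ with uniform $\kappa$, uniformly over the points $z_a$.

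*Junta labels are accepted.* Suppose $\kappa_a=h(z_a)$ for a function $h$ of $k$ coordinates, with $k$ constant. Then $F_\kappa(t)$ is a function of at most $2^K+kK$ fixed entries of $w(t)$. The strings $(w(t),F_\kappa(t))$ are therefore exactly the solutions of at most $N$ constraints of constant arity.

Give each violated constraint potential $-N$. The nonsolutions have total probability at most $2^Ne^{-N}$. By Lemma 8, $|\Psi_{F_\kappa}\rangle$ is within $O(n^{-c_0-1})$ of a state in $\mathcal C_+(n,\beta)$. The learner uses at most $n^{c_0}$ copies, so it succeeds with probability $2/3-o(1)$.

When it succeeds, the computational-basis laws $\hat p$ of $\hat\psi$ and $p_F$ of $\Psi_{F_\kappa}$ satisfy $\|\hat p-p_F\|_{\ell_1}\le1/5+o(1)$. For $v$ in the support of $p_F$, let $\bar v$ be $v$ with its last block negated. Then $p_F(\bar v)=0$. The expected fraction of wrong guesses is at most
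$$\sum_{v:\ \hat p(v)\le\hat p(\bar v)}p_F(v)\le\sum_{v\in\operatorname{supp}p_F}\big(|p_F(v)-\hat p(v)|+\hat p(\bar v)\big)\le\tfrac15+o(1).$$
By Hoeffding's inequality, the test accepts with overall probability at least $2/3-o(1)$.

*From the test to a junta learner.* We have one test, independent of $k$, that distinguishes $d$ correctly labeled examples from $d$ randomly labeled ones. Its advantage is at least $1/2$, for every $k$, every distribution of examples and all large $d$.

Such a test yields a PAC learner [23], as follows. Put the point to be predicted at a random position. Use true labels before it, and random labels at and after it. Output its random label if the test accepts, and the opposite label otherwise. The hybrid differences telescope, giving prediction advantage at least $1/(2d)$ under every distribution. Boosting then gives a learner of size $O_k(d^c)$ with $c$ independent of $k$. This contradicts (J). ∎

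### 2. Dephased and measured copies

**Proof of Theorem 4.** Both parts use the same decoding step. Suppose the computational-basis law of the target is within total variation $o(1)$ of
$$w(x)\big(1+\gamma\chi_S(s(x))\big).$$
Here $\gamma>0$ is constant, $s(x)$ is uniform under $w$, and $w$ can be efficiently evaluated and sampled conditionally on $s$.

Run the learner with $\epsilon=\gamma/200$, and let $\hat p$ be the law of a successful hypothesis. By Markov's inequality, $|\hat p/w-1-\gamma\chi_S|<\gamma/2$ except with $w$-probability $0.04$.

Given $s$, draw $x\sim w(\cdot\mid s)$ and an independent $x'\sim w$. Output the sign of
$$|\hat\psi(x)|^2/w(x)-|\hat\psi(x')|^2/w(x').$$
By antisymmetry, only pairs with opposite parities contribute to the correlation of this output with $\chi_S(s)$. The correlation is therefore at least $\frac12-4(0.04)>\frac13$. The Goldreich–Levin algorithm [24] lists all parities with such a correlation in polynomial time. Fresh samples of $\pi_S$ identify $S$ in the list.

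It remains to simulate the learner's input from samples of $\pi_S$.

*Part 1.* Apply Lemma 8 to $\mu=\pi_S$, with $c$ larger than the learner's exponent. Here $w=\nu^{\otimes N}$ and $\gamma=1/2$.

Measuring a subset $T$ of a block turns $\mathcal V|1\rangle\langle-1|\mathcal V^\dagger$ into an operator of trace norm $\sum_{x_T}\sqrt{\nu_+(x_T)\nu_-(x_T)}$. Except with probability $e^{-\Omega(L)}$, the environment measures at least $\varrho L/2$ spins of the block. Their majority then identifies the sign with error $e^{-\Omega(N^5)}$, by Eq. (8) and Hoeffding's inequality for sampling without replacement. The dephased cross term thus has trace norm $e^{-\Omega(N^5)}$.

Hence the dephased encoded state is within $4^Ne^{-\Omega(N^5)}$ of the state obtained by drawing $s\sim\pi_S$, preparing $\mathcal V^{\otimes N}|s\rangle$ and dephasing it. One classical sample simulates one copy, up to error $O(n^{-c})$.

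*Part 2.* Take $n=N$, and choose $b\in(0,\beta/2)$ with $\ell^{(k)}(b)\ne0$. For each $\omega\in\{\pm1\}^S$ with a prescribed product $\varsigma$, add a hidden node with field $b$ and weights $\delta\omega$. The total potential depends only on $\chi_S(x)$. It equals a constant plus
$$\varsigma\,2^{k-1}\delta^k\big(\ell^{(k)}(b)+O(\delta)\big)\chi_S(x).$$
For a small constant $\delta$ and the appropriate $\varsigma$, the width is at most $\beta$ and $p=2^{-n}(1+\gamma\chi_S)$, with $\gamma=\gamma(k,\beta)\in(0,\frac12]$. This is a known mixture of $\pi_S$ and the uniform law, so its samples can be simulated. Take $w$ uniform and $s(x)=x$.

In both parts, $S$ is recovered with probability $2/3-o(1)$ in time $O_k(N^{c''})$, with $c''$ independent of $k$. This contradicts (P). ∎
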